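# A Short Proof of the Antipodal Structure of Node Embeddings in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeepWalk and skip-gram with negative sampling (SGNS) embed a graph by maximizing a nonconcave function of the node vectors. Harker and Bhaskara (2023) showed that, in a sufficiently dense two-block stochastic block model, every near-optimal embedding gathers around two antipodal unit vectors. We give a short proof from first principles, which bounds the objective by its tangent plane at the antipodal solution. The proof treats both objectives together, holds in every embedding dimension and for every expected degree at least one, and removes the logarithmic factors from the error. We also correct a factor of two in the published range of the negative sampling parameter, and show that a correction is necessary.

## 1 INTRODUCTION

Node embeddings represent the vertices of a graph by vectors, so that tasks such as community detection become geometric. DeepWalk (Perozzi et al., 2014) and node2vec (Grover & Leskovec, 2016) find these vectors by fitting the skip-gram model (Mikolov et al., 2013) to random walks. The stochastic block model (SBM) is the usual first test of whether such a method detects communities.

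Levy & Goldberg (2014) analyzed SGNS in high dimension by treating the inner products of the vectors as free variables. Lin et al. (2021) used convexity in these variables to study the expected graph of a two-block SBM. Harker & Bhaskara (2023), henceforth HB, considered the random graph, with vectors confined to the unit ball. Their main result, Theorem 8, says that near-optimal embeddings are nearly antipodal. Its proof controls the objective at all embeddings at once, using degree concentration, the Hanson–Wright inequality and an epsilon-net. It then applies an exchange argument and a one-variable analysis to each objective.

We know of no other proof of that theorem. Related guarantees also pass through uniform convergence of the loss. Davison & Austern (2021) use chaining and exchangeable pairs. Davison et al. (2024) prove consistency of node2vec for superlogarithmic degrees, with norm constraints loose enough to admit the unconstrained population optimum. In a different direction, Harker & Bhaskara (2024) analyze gradient descent near the origin, using a spectral bound on the co-occurrence matrix. This leads to our question:

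> Can the antipodal structure be proved without showing that the nonlinear objective concentrates?

It can. Both objectives are concave in the matrix of inner products, so they lie below their tangent plane at the antipodal solution. It therefore suffices to understand one matrix, the gradient at that point.

What remains is a linear problem. For it we follow Guédon & Vershynin (2016), who analyzed semidefinite programs by applying Grothendieck's inequality to the noise. Bounds on cross-entropy that are tight at a candidate optimum are also familiar from work on neural collapse (Lu & Steinerberger, 2020; Zhu et al., 2021). Our part is the reduction to this linear problem, and a short deterministic estimate of the gradient in terms of the adjacency matrix.

**Results.** The proof has three steps.

1. For a block co-occurrence matrix, the gradient is positive within communities and negative across them. [Lemma 2.]
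2. For an SBM with expected degree $\Delta$, the gradient is within $O(1/\sqrt\Delta)$ of the block gradient in the $\ell_\infty\to\ell_1$ norm. [Theorem 4.]
3. Hence a solution within $\delta$ of optimal has clustering error $O(\delta+1/\sqrt\Delta)$. [Theorem 5.]

The only probabilistic estimate is a scalar Chernoff bound with a union bound over sign vectors. We prove both this estimate and the form of Grothendieck's inequality that we use.

Section 2 fixes notation, and Sections 3–5 carry out the three steps. Appendix A concerns the factor of two in HB's statement and is not used in the proof of Theorem 5.

## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** For $n\times n$ matrices, write $|B|=\sum_{ij}B_{ij}$ and $B\cdot B'=\sum_{ij}B_{ij}B'_{ij}$. The $\ell_\infty\to\ell_1$ norm is

$$\|B\|_\square=\max_{f,g\in[-1,1]^n}f^\top Bg .$$

The maximum is attained at sign vectors. Three properties follow directly from the definition.

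- **(N1)** $\|R^\top BR'\|_\square\le\|B\|_\square$ if $R$ and $R'$ map $[-1,1]^n$ into itself. Row-stochastic matrices and diagonal sign matrices do so.
- **(N2)** $\|\mathrm{diag}(B\mathbf 1)\|_\square=\|B\mathbf 1\|_1\le\|B\|_\square$, and $\|fg^\top\|_\square=\|f\|_1\|g\|_1$.
- **(N3)** The absolute value of $|B|$ is at most $\|B\|_\square$, with equality if $B$ or $-B$ is entrywise nonnegative.

A pair $X,Y\in\mathbb R^{d\times n}$ is *feasible* if all its columns $x_i,y_j$ have length at most 1. The next lemma and its truncation proof are classical; see Diestel et al. (1995, Chapter 1) or Vershynin (2018, Section 3.5).

**Lemma 1 (Grothendieck's inequality).** *For every $B$ and every feasible $X,Y$, we have $B\cdot X^\top Y\le 6\|B\|_\square$.*

*Proof.* Let $\Gamma<\infty$ be the supremum of the left side over feasible pairs in all dimensions. Given a feasible pair, draw $\omega$ uniformly from $\{\pm1\}^d$ and put $\xi_i=\langle x_i,\omega\rangle$ and $\eta_j=\langle y_j,\omega\rangle$. Then $\mathbb E\,\xi_i\eta_j=\langle x_i,y_j\rangle$. These variables have second moments at most 1 and fourth moments at most 3.

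Let a prime denote clipping to $[-\sqrt3,\sqrt3]$. Since $|t-t'|\le t^2/(4\sqrt3)$ for all real $t$, both $\xi_i-\xi_i'$ and $\eta_j-\eta_j'$ have $L^2$ norm at most $1/4$. Now

$$B\cdot X^\top Y=\sum_{ij}B_{ij}\,\mathbb E\big[\xi_i'\eta_j'+(\xi_i-\xi_i')\eta_j+\xi_i'(\eta_j-\eta_j')\big]\le 3\|B\|_\square+\frac\Gamma4+\frac\Gamma4,$$

where the last two terms use the definition of $\Gamma$ in the Euclidean space $L^2(\{\pm1\}^d)$. Taking the supremum gives $\Gamma\le6\|B\|_\square$. □

### 2.1 Stochastic Block Model

Split $[n]$ into communities $V_1,V_2$ of size $n/2$. Let $z_i=1$ on $V_1$ and $z_i=-1$ on $V_2$. Put $P_{ij}=p$ if $z_i=z_j$, including when $i=j$, and $P_{ij}=q$ otherwise. Each row of $P$ sums to $\Delta=n(p+q)/2$.

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bern}(P_{ij})$ for $i<j$ are independent. Let $|E|$ be the number of edges, $D=\mathrm{diag}(A\mathbf 1)$, and $W=D^{-1}A$. At an isolated vertex $i$ we set $W_{ii}=1$, so that $W$ is always row-stochastic and $DW=A$. Statements about walks are read as vacuous for the edgeless graph.

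### 2.2 DeepWalk

**Co-occurrences.** As in HB, the walks start from the stationary distribution and have constant length $L\ge3$, the window size is 2, and the number of walks tends to infinity. The co-occurrence matrix and its block counterpart are

$$M=\frac{(L-1)A+(L-2)AW}{|E|},\qquad \overline M=\frac{(L-1)P+(L-2)P^2/\Delta}{n\Delta/2}.$$

Both are symmetric and nonnegative, and $|M|=|\overline M|=4L-6$. The entries of $\overline M$ within and across communities are, respectively,

$$a=\frac{2(L-1)p}{n\Delta}+\frac{(L-2)(p^2+q^2)}{\Delta^2},\qquad b=\frac{2(L-1)q}{n\Delta}+\frac{2(L-2)pq}{\Delta^2}.$$

**Objectives.** For a symmetric nonnegative matrix $C$, both objectives depend on the embedding only through $S=X^\top Y$:

$$\mathcal L_{\rm dw}(C;S)=\sum_{ij}C_{ij}\Big(S_{ij}-\log\sum_k e^{S_{ik}}\Big),$$

$$\mathcal L_{\rm ns}(C;S)=\sum_{ij}\Big(C_{ij}\log\sigma(S_{ij})+N(C)_{ij}\log\sigma(-S_{ij})\Big).$$

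Here $\sigma(t)=1/(1+e^{-t})$ and $N(C)=s_n(C\mathbf 1)(C\mathbf 1)^\top/|C|$, where $s_n>0$ is the negative sampling parameter. Every entry of $N(\overline M)$ equals

$$c=s_n\frac{(n(a+b)/2)^2}{n^2(a+b)/2}=\frac{s_n(a+b)}2. \tag{1}$$

Both objectives are concave in $S$, because log-sum-exp is convex and $\log\sigma$ is concave. We drop the subscript in statements that apply to both.

## 3 THE GRADIENT FOR BLOCK CO-OCCURRENCES

For any unit vector $w$, the antipodal solution $x_i=y_i=z_iw$ is feasible and has inner product matrix $S^*=zz^\top$. Let $\Lambda(C)$ be the gradient of $S\mapsto\mathcal L(C;S)$ at $S^*$. Differentiating gives

$$\Lambda_{\rm dw}(C)=C-\mathrm{diag}(C\mathbf 1)R,\qquad \Lambda_{\rm ns}(C)_{ij}=C_{ij}\,\sigma(-z_iz_j)-N(C)_{ij}\,\sigma(z_iz_j), \tag{2}$$

where $R_{ij}=e^{z_iz_j}/\sum_k e^{z_iz_k}=\frac2n\sigma(2z_iz_j)$ is row-stochastic. Define the margins

$$\kappa_{\rm dw}=\frac{a-e^2b}{1+e^2},\qquad \kappa_{\rm ns}=\frac{\min\{a-ec,\ c-eb\}}{1+e}.$$

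We measure the distance from the antipodal solution by

$$\Phi(S)=\sum_{ij}(1-z_iz_jS_{ij}).$$

**Lemma 2.** *For feasible $X,Y$ and $S=X^\top Y$, we have $\Lambda(\overline M)\cdot(S^*-S)\ge\kappa\,\Phi(S)$.*

*Proof.* For DeepWalk, (2) gives $z_iz_j\Lambda(\overline M)_{ij}=a\sigma(-2)-b\sigma(2)=\kappa_{\rm dw}$ for all $i,j$. For SGNS, the same quantity is $(a-ec)/(1+e)$ within communities and $(c-eb)/(1+e)$ across them. In both cases $z_iz_j\Lambda(\overline M)_{ij}\ge\kappa$. Multiply by $1-z_iz_jS_{ij}\ge0$ and sum. □

**Lemma 3.** *For feasible $X,Y$, there is a unit vector $w$ with $\sum_i\|x_i-z_iw\|^2\le\frac2n\Phi(X^\top Y)$.*

*Proof.* Put $u=\frac1n\sum_iz_ix_i$ and $v=\frac1n\sum_jz_jy_j$. Choose a unit vector $w$ with $\langle u,w\rangle=\|u\|$. Since $\|v\|\le1$,

$$\sum_i\|x_i-z_iw\|^2\le2n(1-\|u\|)\le2n(1-\langle u,v\rangle)=\frac2n\Phi(X^\top Y).\qquad\square$$

## 4 FROM BLOCK GRADIENTS TO THE SBM

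### 4.1 Concentration of the Gradient

**Theorem 4.** *Let $\Delta\ge1$ and $s_n\le1$, and put $\epsilon=144L/\sqrt\Delta$. With probability at least $1-e^{-2n}$,*

$$\|M-\overline M\|_\square\le\epsilon,\qquad \|N(M)-N(\overline M)\|_\square\le2\epsilon,\qquad \|\Lambda(M)-\Lambda(\overline M)\|_\square\le3\epsilon,$$

*where the last bound holds for both objectives.*

### 4.2 Proof of Theorem 4

**The adjacency matrix.** This step is standard; compare Guédon & Vershynin (2016, Lemma 4.1). Fix sign vectors $f,g$ and let $\theta_{ij}=(f_ig_j+f_jg_i)/(2\sqrt\Delta)$. Since $\theta_{ij}^2\le1/\Delta\le1$,

$$\mathbb E\,e^{\theta_{ij}(A_{ij}-P_{ij})}\le\exp\big(P_{ij}(e^{\theta_{ij}}-1-\theta_{ij})\big)\le e^{P_{ij}/\Delta}\qquad(i<j).$$

The product of these bounds is at most $e^{n/2}$. Markov's inequality therefore gives

$$\Pr\big[f^\top(A-\mathbb EA)g>8n\sqrt\Delta\big]\le e^{n/2-4n}.$$

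There are $4^n$ pairs $f,g$, and $\|P-\mathbb EA\|_\square=np\le n$. So, with probability at least $1-e^{-2n}$, the matrix $H=A-P$ satisfies

$$\|H\|_\square\le9n\sqrt\Delta. \tag{3}$$

The rest of the argument is deterministic.

**The co-occurrence matrix.** From $DW=A$ and $\mathrm{diag}(H\mathbf 1)=D-\Delta I$ we get

$$AW-\frac{P^2}\Delta=HW+\frac P\Delta H-\frac P\Delta\,\mathrm{diag}(H\mathbf 1)\,W .$$

Both $W$ and the symmetric matrix $P/\Delta$ are row-stochastic. By (N1) and (N2), each term on the right has norm at most $\|H\|_\square$. Thus the rescaled matrix $M'=\frac{2|E|}{n\Delta}M$ satisfies

$$\|M'-\overline M\|_\square\le\frac{(L-1)+3(L-2)}{n\Delta/2}\,\|H\|_\square\le\frac\epsilon2 .$$

The matrix $M'-M$ is a multiple of $M$, and it has the same entry sum as $M'-\overline M$. By (N3), its norm is also at most $\epsilon/2$. This proves the first bound.

**The gradients.** For DeepWalk, (2), (N1) and (N2) give $\|\Lambda(M)-\Lambda(\overline M)\|_\square\le2\epsilon$.

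For SGNS, let $r=M\mathbf 1$ and $\bar r=\overline M\mathbf 1$. Both have $\ell_1$ norm $|M|$, and $\|r-\bar r\|_1\le\epsilon$. By (N2),

$$\|N(M)-N(\overline M)\|_\square=\frac{s_n}{|M|}\big\|(r-\bar r)r^\top+\bar r(r-\bar r)^\top\big\|_\square\le2\epsilon .$$

Multiplying the entries of a matrix $B$ by $\sigma(\pm z_iz_j)$ produces $\frac12B\pm(\sigma(1)-\frac12)ZBZ$, where $Z=\mathrm{diag}(z)$. By (N1), this does not increase the norm. Hence (2) gives $\|\Lambda(M)-\Lambda(\overline M)\|_\square\le\epsilon+2\epsilon$. □

## 5 NEAR OPTIMAL SOLUTIONS ARE NEARLY ANTIPODAL

Let $\mathrm{OPT}(M)$ be the maximum of $\mathcal L(M;X^\top Y)$ over feasible pairs in dimension $d$.

**Theorem 5.** *Let $\Delta\ge1$. Consider either*

1. *the DeepWalk objective, with $a>e^2b$ and $\kappa=\kappa_{\rm dw}$; or*
2. *the SGNS objective, with $eb<c<a/e$ and $\kappa=\kappa_{\rm ns}$.*

*With probability at least $1-e^{-2n}$, the following holds for all $d\ge1$ and $\delta\ge0$. If $X,Y$ is feasible and $\mathcal L(M;X^\top Y)\ge\mathrm{OPT}(M)-\delta$, then there are unit vectors $x_1^*=-x_2^*$ such that, for $k\in\{1,2\}$,*

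$$\frac1{|V_k|}\sum_{i\in V_k}\|x_i-x_k^*\|^2\le\frac4{\kappa n^2}\Big(\delta+\frac{3024\,L}{\sqrt\Delta}\Big). \tag{4}$$

*Proof.* In both cases $\kappa>0$, and in the second case (1) gives $s_n<2/e<1$. Work on the event of Theorem 4, and let $S=X^\top Y$. Concavity gives

$$\Lambda(M)\cdot(S^*-S)\le\mathcal L(M;S^*)-\mathcal L(M;S).$$

Now replace $\Lambda(M)$ by $\Lambda(\overline M)$. This costs at most $3\epsilon$ against $S^*=zz^\top$, and at most $18\epsilon$ against $S$ by Lemma 1. Therefore

$$\Lambda(\overline M)\cdot(S^*-S)\le\mathcal L(M;S^*)-\mathcal L(M;S)+21\epsilon. \tag{5}$$

The left side is at least $\kappa\Phi(S)$ by Lemma 2. The right side is at most $\delta+21\epsilon$, because the antipodal solution is feasible. Lemma 3 now gives (4) with $x_1^*=w$ and $x_2^*=-w$. □

**Remark (comparison with HB).** Theorem 8 of HB assumes $\Delta>(nd)^{2/3}\log n$ and has failure probability $n^{-4}\ge e^{-2n}$. For constant $L$, its two bounds are

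$$\frac{O\big(\delta+\sqrt{\log^3n/\Delta}\big)}{an^2\gamma}\quad\text{(DeepWalk)},\qquad \frac{O\big(\delta+\sqrt{\log n/\Delta}\big)}{n\gamma}\quad\text{(SGNS)}.$$

For DeepWalk, their $\gamma=\sigma(2)(e^{-2}-b/a)$ equals $\kappa_{\rm dw}/a$. For SGNS, written in terms of the negative sampling weight $c$, their hypothesis is $eb<c<a/e$ and their $\gamma$ is $n\kappa_{\rm ns}/2$. So (4) gives both bounds with the same dependence on the margin. For this theorem, it also confirms the extension to sparse graphs conjectured in their Section 4.3, and removes the dependence on $d$ discussed there.

**Remark (a factor of two).** In their Appendix C, HB evaluate the weight $c$ as $s_n(a+b)$, whereas their objective gives half of this, by (1). The intended hypothesis is thus

$$\frac{2eb}{a+b}<s_n<\frac{2a}{e(a+b)}.$$

The printed hypothesis lacks both factors of 2. Taken literally, it says $eb/2<c<a/(2e)$. Theorem 5 covers the part of this range with $c>eb$, using the corrected $\gamma$. Appendix A shows that on the remainder the printed statement is false for $d\ge2$, and proves it for $d=1$.

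## 6 CONCLUSION

The antipodal structure of DeepWalk and SGNS embeddings follows from the signs of one gradient. The separation conditions say exactly that these signs agree with the communities in the block case. The random graph enters only through (3), so neither a growing degree nor a bound on the dimension is needed. We have not addressed more than two communities or communities of unequal size.

## A THE PRINTED RANGE OF THE NEGATIVE SAMPLING PARAMETER

Throughout this appendix the objective is SGNS and

$$eb/2<c\le eb,\qquad c<a/(2e).$$

Such parameters exist whenever $q/p$ is positive and small enough. They satisfy $s_n<1$, and we work on the event of Theorem 4. Inequality (5) still holds for all feasible solutions, since its proof did not use $\kappa>0$.

### A.1 The Statement Fails for $d\ge2$

Fix $p,q,L,s_n$ and $d\ge2$, and let $n\to\infty$. Then $n^2a$, $n^2b$ and $n^2c$ are constants, $\epsilon=o(1)$, and HB's degree hypothesis holds. HB specify that $1/(n\gamma)$ is a constant, so their statement asserts a clustering error of $O(\delta)+o(1)$. We show that no such bound holds.

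For $m\in\{a,b\}$, put $\phi_m(t)=m\log\sigma(t)+c\log\sigma(-t)$. On $[-1,1]$, the unique maximizer of $\phi_a$ is $1$, and that of $\phi_b$ is $t_0=\log(b/c)\in[-1,0)$.

Suppose $X$ is constant on each community. Then each of the matrices $(\log\sigma(\pm S_{ij}))$ is a sum of two matrices $\mathbf 1_{V_k}g^\top$ with bounded entries. Theorem 4 gives $\mathcal L(M;S)=\mathcal L(\overline M;S)+o(1)$, uniformly over such feasible solutions. In particular, let $X_t$ assign unit vectors $w_1,w_2$ with $\langle w_1,w_2\rangle=t$ to the two communities. The solution $(X_t,X_t)$ has value

$$\tfrac{n^2}2\big(\phi_a(1)+\phi_b(t)\big)+o(1). \tag{6}$$

**Case 1: $c<eb$.** Here $t_0>-1$. Suppose an exact optimum satisfies $\frac1n\sum_i\|x_i-z_iw\|^2=o(1)$ for a unit vector $w$. Since $\log\sigma$ is 1-Lipschitz, moving every $x_i$ to $z_iw$ changes the objective by at most

$$(1+s_n)\sum_i(M\mathbf 1)_i\,\|x_i-z_iw\|=o(1).$$

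Here we used $\|M\mathbf 1-\frac{4L-6}n\mathbf 1\|_1\le\epsilon$. With $t_j=z_j\langle w,y_j\rangle$, the new value is

$$\tfrac n2\sum_j\big(\phi_a(t_j)+\phi_b(-t_j)\big)+o(1)\le\tfrac{n^2}2\max_{|t|\le1}\big(\phi_a(t)+\phi_b(-t)\big)+o(1).$$

No $t$ satisfies both $t=1$ and $-t=t_0$. For large $n$, this value therefore falls short of (6) at $t_0$ by a positive constant, contradicting optimality.

**Case 2: $c=eb$.** Here $\kappa_{\rm ns}=0$, so Lemma 2 and (5) give $\mathrm{OPT}(M)\le\mathcal L(M;S^*)+o(1)$. Also $\phi_b'(-1)=0$. By (6), for small $h>0$ the solution $(X_{h-1},X_{h-1})$ is within $\delta=O(h^2)+o(1)$ of optimal. However, for every $w$,

$$\|w_1-w\|^2+\|w_2+w\|^2\ge\tfrac12\|w_1+w_2\|^2=h .$$

Taking $h$ to be a small enough constant contradicts the asserted bound. □

### A.2 The Statement Holds for $d=1$

We prove (4) with $\kappa=c/16$ and with 3456 in place of 3024. Let $S_{ij}=x_iy_j$ be within $\delta$ of optimal. The matrix $\tilde S_{ij}=z_iz_j|x_i||y_j|$ also comes from a feasible solution. Since $\log\sigma(t)-t/2$ is even,

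$$\mathcal L(M;\tilde S)-\mathcal L(M;S)=\tfrac12\big(M-N(M)\big)\cdot(\tilde S-S).$$

Combine this with (5) for $\tilde S$. Replacing $M$ by $\overline M$ in the last expression costs at most $3\epsilon$, so

$$\Lambda(\overline M)\cdot(S^*-\tilde S)+\tfrac12\big(\overline M-N(\overline M)\big)\cdot(\tilde S-S)\le\delta+24\epsilon. \tag{7}$$

Write $\Phi(\tilde S)=I+J$, where $I$ collects the pairs within communities and $J$ the pairs across them. Let $\alpha_k,\beta_k\in[0,1]$ be the means of $|x_i|$ and $|y_i|$ on $V_k$. Then

$$1-\alpha_1\beta_2\le(1-\alpha_1)+(1-\beta_2)\le(1-\alpha_1\beta_1)+(1-\alpha_2\beta_2),$$

and the same bound holds for $1-\alpha_2\beta_1$. Hence $J\le2I$, and the first term of (7) is

$$\frac{(a-ec)I+(c-eb)J}{1+e}\ge\frac{c(eI-J)}{1+e}\ge\frac{c(e-2)}{3(1+e)}(I+J)\ge\frac c{16}\Phi(\tilde S).$$

For the second term, note that $z_iz_j(\tilde S-S)_{ij}\ge0$ and

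$$z_iz_j\big(\overline M-N(\overline M)\big)_{ij}\ge\min\{a-c,\ c-b\}\ge c/8 .$$

That term is therefore at least $\frac c{16}\big(\Phi(S)-\Phi(\tilde S)\big)$. Adding the two bounds gives $\frac c{16}\Phi(S)\le\delta+24\epsilon$, and Lemma 3 finishes the proof. □
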